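\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{lettrine}

\newtheorem{theorem}{Theorem}
\newtheorem*{policy*}{Dynamic NEM}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\done}{\hfill\ensuremath{\square}}

\begin{document}

\title{A Short Proof of Social Optimality for Energy Communities under Dynamic NEM Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Alahmed and Tong that Dynamic NEM, a pricing rule for an energy community under net energy metering (NEM), leads surplus-maximizing members to the maximum community welfare. The model is theirs: one billing period, price-taking members with consumption limits and additive, strictly concave, continuously differentiable utilities, and an export rate no higher than the retail rate. The proof never solves the centralized problem. It observes that the members' payments add up to at most the utility's bill at every schedule, and to exactly that bill at the schedule they choose. The classical argument for the first welfare theorem then finishes in one line. The same bound gives individual and group rationality.
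\end{abstract}

\section{Introduction}\label{sec:intro}

\lettrine{A}{n} energy community is a group of electricity customers that the utility bills through one meter. Under NEM, the group pays a retail rate for its net imports and receives an export rate, typically lower, for its net exports. The community operator must divide this bill among members who each decide how much to consume.

Alahmed and Tong \cite{AT23} introduced Dynamic NEM, which posts one price to all members according to the total renewable generation. Their main result \cite[Theorem 1]{AT23} is that the members' own responses to this price maximize community welfare. Our purpose is to prove that theorem, in full, directly from the definition of the price.

\subsection{Related Work}
Three lines of work bear on the proof. The first computes the centralized optimum. In \cite{AT23}, the optimal schedule is obtained by extending the threshold theorem for a single prosumer \cite[Theorem 1]{NEMX}. The maximum welfare and the members' surpluses are then evaluated in each of three generation zones and matched. Individual rationality takes a separate comparison in nine cases, written out for one device with non-binding limits. The journal version \cite{AT24} adds group rationality, and its authors describe its welfare proof as solving an upper bound on the operator's problem. For a multi-period model, Jeon, Tong, and Zhao \cite{JTZ} also start from the centralized policy. They use the fact that the NEM bill is the maximum of two linear functions, on which our bound rests too. Their pricing rule differs from Dynamic NEM and gives up exact optimality in the net-zero zone.

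The second line obtains prices as optimal multipliers of a convex welfare program. Lee et al.\ \cite{Lee} do so for microgrids, using strong duality. Fakourifard, Ratnam, and Liu \cite{FRL} show that welfare optima and competitive equilibria coincide on a feeder, under convexity, differentiability, and Slater assumptions. To reach the theorem of \cite{AT23} this way, one must also handle the kink of the NEM bill and identify the multiplier with the posted price.

The third line is classical, and it is the one we follow. Adding up the agents' optimality inequalities at a common price is the standard proof of the first welfare theorem \cite{MWG} and of Lagrangian sufficiency \cite{Everett}. Adding them over a subset is the standard reason that competitive outcomes lie in the core; see \cite{SS}. Charging every member the rate that the community faces at its meter is the idea of Chakraborty et al.\ \cite{Chak}, who apply it after consumption is fixed.

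We claim none of these ideas as new. Our contribution is the observation that the three branches of Dynamic NEM are exactly the equality cases that the classical argument needs, so the centralized solution can be dispensed with.

\subsection{Summary of Results}
In the model of \cite{AT23}, recalled in Section~\ref{sec:formulation}, we prove the following.
\begin{itemize}
\item The members' responses form the unique welfare-maximizing schedule, and their surpluses add up to the maximum welfare (Theorem~\ref{thm:welfare}).
\item No member or group of members gains by leaving, provided that they keep their shares of the fixed charge (Theorem~\ref{thm:rational}).
\item The cost-causation axioms hold if the posted price is positive and monotonicity is applied to payments net of the fixed charge (Theorem~\ref{thm:causation}). These two conditions are absent from \cite[Theorem 3]{AT23}; Section~\ref{sec:num} shows that neither can simply be dropped.
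\end{itemize}
The proofs cover any number of devices, binding limits, and a nonzero fixed charge. They use only one-variable calculus, and need no Karush--Kuhn--Tucker conditions, duality theorem, or result from \cite{AT23,NEMX}.

\section{Problem Formulation}\label{sec:formulation}
We consider one billing period, with members $i\in\cH=\{1,\dots,H\}$ who each operate devices $k=1,\dots,K$.

\subsection{Community Resources}
Member $i$ generates $g_i\ge0$ and chooses a consumption bundle
\[
\bm d_i\in\cD_i:=\prod_{k=1}^K[\underline d_{ik},\overline d_{ik}]\subset\mathbb R_+^K .
\]
Its net consumption is $z_i:=\bm1^\top\bm d_i-g_i$. A \emph{schedule} is a tuple $\bm d=(\bm d_1,\dots,\bm d_H)$ of such bundles. For $\cN\subseteq\cH$ we write $z_\cN:=\sum_{i\in\cN}z_i$ and $g_\cN:=\sum_{i\in\cN}g_i$.

\subsection{Community Payments}
The tariff has a retail rate $\pi^+$, an export rate $\pi^-$ with $0\le\pi^-\le\pi^+$, and a fixed charge $\pi^0\ge0$. Its volumetric charge is
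\begin{equation}\label{eq:C}
C(z):=\begin{cases}\pi^+z,&z\ge0,\\ \pi^-z,&z<0.\end{cases}
\end{equation}
The community owes the utility $C(z_\cH)+\pi^0$. As in \cite{AT23}, a member who stood alone would owe $C(z_i)+\pi^0/H$.

\subsection{Community Surplus and Welfare Optimization}
Member $i$ has utility $U_i(\bm d_i)=\sum_kU_{ik}(d_{ik})$, where each $U_{ik}$ is strictly concave and continuously differentiable.\footnote{The utilities in \cite{AT23} are also strictly increasing. We do not need this.} The marginal utility $L_{ik}:=U_{ik}'$ is therefore continuous and strictly decreasing. Let $f_{ik}$ be its inverse, with $f_{ik}(p):=-\infty$ for $p$ above the range of $L_{ik}$ and $f_{ik}(p):=+\infty$ for $p$ below it.

A member's surplus is its utility minus its payment. Community welfare is the total surplus when the operator is \emph{profit-neutral}, meaning that the payments add up to the utility's bill. The centralized problem is thus
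\[
\cP_\cH:\quad \max_{\bm d}\ W(\bm d):=\sum_{i\in\cH}U_i(\bm d_i)-C(z_\cH)-\pi^0 ,
\]
where $\bm d$ ranges over all schedules.

\section{Dynamic NEM for Decentralized Welfare Optimization}\label{sec:dnem}

\subsection{Optimal Community Pricing}
For a price $p$, put
\begin{equation}\label{eq:q}
q_{ik}(p):=\max\{\underline d_{ik},\min\{f_{ik}(p),\overline d_{ik}\}\}
\end{equation}
and $Q(p):=\sum_{i,k}q_{ik}(p)$. The rule of \cite{AT23} reads as follows.

\begin{policy*}
Member $i$ pays $p^*z_i+\pi^0/H$, where
\begin{equation}\label{eq:price}
p^*:=\begin{cases}
\pi^+,&g_\cH<Q(\pi^+),\\
\pi^z,&Q(\pi^+)\le g_\cH\le Q(\pi^-),\\
\pi^-,&g_\cH>Q(\pi^-),
\end{cases}
\end{equation}
and $\pi^z\in[\pi^-,\pi^+]$ solves $Q(\pi^z)=g_\cH$.
\end{policy*}

\subsubsection{Structural Properties of Dynamic NEM}
The rule is well defined. Indeed, $q_{ik}(p)$ is the value of $f_{ik}$ at the point of $[L_{ik}(\overline d_{ik}),L_{ik}(\underline d_{ik})]$ nearest to $p$, so $Q$ is continuous and nonincreasing. Hence exactly one branch of \eqref{eq:price} applies, and in the middle branch $\pi^z$ exists by the intermediate value theorem. If there are several roots, any of them may be used.

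\subsubsection{Intuitions of Dynamic NEM}
The graph of $C$ consists of two rays meeting at the origin. A line through the origin with slope in $[\pi^-,\pi^+]$ never rises above it. Dynamic NEM picks a line that touches the graph at the net consumption which that slope induces. Together, the members therefore maximize an upper bound on welfare, and the bound is exact at their maximizer.

\subsection{Individual Optimization under Dynamic NEM}
Taking $p^*$ as given, member $i$ solves
\[
\cP_i:\quad \max_{\bm d_i\in\cD_i}\ S_i(\bm d_i):=U_i(\bm d_i)-p^*z_i-\pi^0/H .
\]
Define the schedule $\bm d^*$ by $d^*_{ik}:=q_{ik}(p^*)$, and let $z_i^*$ and $z^*_\cH$ be its net consumptions. The theorems below hold under the assumptions of Section~\ref{sec:formulation} and are proved in Appendix~B.

\begin{theorem}[Decentralized welfare maximization \cite{AT23}]\label{thm:welfare}
For each $i$, the bundle $\bm d_i^*$ is the unique solution of $\cP_i$. The payments at $\bm d^*$ are profit-neutral, $\bm d^*$ is the unique solution of $\cP_\cH$, and
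\[
\max_{\bm d}W(\bm d)=\sum_{i\in\cH}\ \max_{\bm d_i\in\cD_i}S_i(\bm d_i).
\]
\end{theorem}

The bound behind Theorem~\ref{thm:welfare} applies equally to a group that leaves and faces the utility on its own.

\begin{theorem}[Individual and group rationality \cite{AT23,AT24}]\label{thm:rational}
For every $\cN\subseteq\cH$ and all bundles $\bm d_i\in\cD_i$, $i\in\cN$,
\[
\sum_{i\in\cN}U_i(\bm d_i)-C(z_\cN)-\frac{|\cN|}{H}\pi^0\le\sum_{i\in\cN}S_i(\bm d_i^*).
\]
In particular, $S_i(\bm d_i^*)$ is at least the maximum standalone surplus of member $i$.
\end{theorem}

These two theorems contain the only cost-causation axioms (Appendix~A) that cannot be read off the payment formula.

\begin{theorem}[Cost-causation conformity, cf.\ \cite{AT23}]\label{thm:causation}
At $\bm d^*$, Dynamic NEM satisfies Axioms 1--4, with Axiom~4 applied to payments net of the fixed charge. If $p^*>0$, and in particular if $\pi^->0$, it also satisfies Axioms 5 and 6.
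\end{theorem}

\section{Numerical Results}\label{sec:num}
A small example can be checked by hand. Take two members with one device each, $U_i(d)=4d-d^2/2$ on $[0,3]$, and $(\pi^+,\pi^-,\pi^0)=(3,1,0)$. The thresholds are $Q(\pi^+)=2$ and $Q(\pi^-)=6$.

\subsection{Community Members Surplus}
For $(g_1,g_2)=(0,4)$ we get $p^*=2$ and $\bm d^*=(2,2)$. The surpluses are $2$ and $10$, against standalone maxima of $0.5$ and $8.5$. Every schedule satisfies
\[
12-W(\bm d)=|d_1+d_2-4|+\tfrac12\sum_{i=1}^2(d_i-2)^2 .
\]
The two terms on the right are the slacks in the two inequalities of \eqref{eq:chain} below. The first is the operator's deficit, and the second is the surplus that the members forgo.

\subsection{The Conditions in Theorem~\ref{thm:causation}}
For $(g_1,g_2)=(4,5)$ we get $p^*=1$ and $(z_1^*,z_2^*)=(-1,-2)$. If $\pi^0$ is raised to $4$, the total payments are $1$ and $0$. The larger exporter then has the smaller payment in absolute value, so monotonicity fails for total payments. If instead $\pi^-$ is lowered to $0$, then $p^*=0$ and both members export without reward, so Axiom~6 fails. Theorems~\ref{thm:welfare} and~\ref{thm:rational} hold in both cases.

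\section{Conclusion}\label{sec:conclusion}
In the single-period model of \cite{AT23}, the Dynamic NEM price is the slope of a line that supports the volumetric charge at the induced net consumption. This one fact gives profit-neutrality. Combined with each member's own optimization, it also gives social optimality and individual and group rationality, with no formula for the centralized or standalone optimum.

\section*{Appendix A: Cost-Causation Axioms}
Let $P_i$ be the payment of member $i$, and let $\tilde P_i:=P_i-\pi^0/H$. The axioms, which \cite{AT23} adapts from \cite{Chak}, are as follows.
\begin{enumerate}
\item \emph{Individual rationality:} no member's surplus is below its standalone surplus.
\item \emph{Profit-neutrality:} $\sum_iP_i=C(z_\cH)+\pi^0$.
\item \emph{Equity:} $z_i=z_j$ implies $P_i=P_j$.
\item \emph{Monotonicity:} $z_iz_j\ge0$ and $|z_i|\ge|z_j|$ imply $|\tilde P_i|\ge|\tilde P_j|$.
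\item \emph{Cost causation:} $z_i>0$ implies $\tilde P_i>0$.
\item \emph{Cost mitigation:} $z_i<0$ implies $\tilde P_i<0$.
\end{enumerate}
In \cite{AT23}, Axiom~4 has $P$ in place of $\tilde P$. The two versions agree when $\pi^0=0$.

\section*{Appendix B: Proofs}

\subsection*{A. Proof of Theorem~\ref{thm:welfare}}
Up to a constant, $S_i(\bm d_i)=\sum_k\bigl(U_{ik}(d_{ik})-p^*d_{ik}\bigr)$. Since $L_{ik}$ is strictly decreasing, \eqref{eq:q} shows that on $[\underline d_{ik},\overline d_{ik}]$ the derivative $L_{ik}-p^*$ of the $k$th term is positive to the left of $d^*_{ik}$ and negative to the right. So $\bm d_i^*$ is the unique solution of $\cP_i$.

Next, we have
\begin{equation}\label{eq:support}
p^*z\le C(z)\ \text{ for all }z,\qquad p^*z^*_\cH=C(z^*_\cH).
\end{equation}
The inequality follows from \eqref{eq:C} and $\pi^-\le p^*\le\pi^+$. The equality holds because, by \eqref{eq:price}, the number $z_\cH^*=Q(p^*)-g_\cH$ is positive only if $p^*=\pi^+$ and negative only if $p^*=\pi^-$. The payments at $\bm d^*$ total $p^*z^*_\cH+\pi^0$, so this equality is profit-neutrality.

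By definition, $\sum_iS_i(\bm d_i)-W(\bm d)=C(z_\cH)-p^*z_\cH$. Hence \eqref{eq:support} gives, for every schedule $\bm d$,
\begin{equation}\label{eq:chain}
W(\bm d)\le\sum_{i\in\cH}S_i(\bm d_i)\le\sum_{i\in\cH}S_i(\bm d_i^*)=W(\bm d^*),
\end{equation}
and the second inequality is strict unless $\bm d=\bm d^*$. \done

\subsection*{B. Proof of Theorem~\ref{thm:rational}}
By \eqref{eq:support}, $C(z_\cN)\ge p^*z_\cN$. The left-hand side is therefore at most $\sum_{i\in\cN}S_i(\bm d_i)\le\sum_{i\in\cN}S_i(\bm d_i^*)$. For the last claim, take $\cN=\{i\}$ and maximize over $\bm d_i$. \done

\subsection*{C. Proof of Theorem~\ref{thm:causation}}
Axioms 1 and 2 are contained in Theorems~\ref{thm:rational} and~\ref{thm:welfare}, respectively. The formula $\tilde P_i=p^*z_i^*$, with the same $p^*$ for all members, gives Axioms 3 and 4. When $p^*>0$, it also gives Axioms 5 and 6. \done

\end{document}
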